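\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exam}{Example}
\newenvironment{prf}{\emph{Proof: }}{\hfill QED.\medskip}
\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}
\title{Exponentially Better Upper Bounds on Permutation Arrays
with Distance of Order $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P(n,d)$ be the largest size of a set of permutations of $n$
points with pairwise Hamming distances at least $d$. For fixed
$\beta>0$ and $d=(\beta+o(1))\sqrt n$, which is the range where the
sphere packing and Deza--Vanstone bounds cross, we prove
\[
P(n,d)\le n!\,n^{-d/2}\exp\bigl(-(\Gamma(\beta)-o(1))\sqrt n\bigr),
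\]
where $\Gamma$ is given by an explicit variational formula. For every
$\beta$, this is smaller by a factor exponential in $d$ than those two
bounds, the Johnson-type bounds of Yang, Dong and Chen, and every
code--anticode bound. For $d\sim2\sqrt n$ and large $n$ the factor
exceeds $1.11^d$. The proof combines linear programming with the
asymptotics of the Plancherel measure.
\end{abstract}

\section{Introduction}
An $(n,d)$ permutation array (PA), or permutation code, is a subset of
the symmetric group $S_n$ in which any two members differ in at least
$d$ positions. Its largest possible size is written $P(n,d)$. These
codes are used for transmission over power lines~\cite{CCD}, and the
growth of $P(n,d)$ is the basic open question about them.

Yang, Dong and Chen~\cite{YDC} sought upper bounds that are
asymptotically better than the classical ones when $d=\beta n^\alpha$.
Their analysis singles out $\alpha=1/2$, where the two classical bounds
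change order, and their gain there is at most polynomial in $n$. We
show that at $\alpha=1/2$ a gain exponential in $d$ is possible for
every $\beta$, even over the best code--anticode bound.

\subsection{Concepts and Notations}
Throughout, $\theta=\sqrt n$ and logarithms are natural. The weight of
a permutation is the number of points it moves. The volume of a Hamming
ball of radius $r$ in $S_n$ is $V(n,r)$. An anticode is a subset of
$S_n$ with all distances less than $d$, and $Q(n,d)$ is the largest
size of an anticode.

For a partition $\lambda$ of $n$, let $\lambda'$ be its conjugate and
$\chi^\lambda$ the irreducible character, of degree $\dim\lambda$. The
Plancherel measure is $\Pl(\lambda)=(\dim\lambda)^2/n!$. For a measure
$\mu$ and a function $F$ on partitions, $\mu(F)$ means
$\sum_\lambda\mu(\lambda)F(\lambda)$. A probability measure $\mu$ on
the partitions of $n$ is \emph{$d$-admissible} if
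\[
\sum_\lambda\mu(\lambda)\frac{\chi^\lambda(\sigma)}{\dim\lambda}=0
\quad\mbox{for every $\sigma\neq\mathbf 1$ of weight less than $d$.}
\]

The \emph{particles} of $\lambda$ are the distinct integers
$u_i=\lambda_i-i$, $1\le i\le n$. Its \emph{holes} are the other
integers $\ge-n$. The nonnegative particles and the negative holes are
the Frobenius coordinates of $\lambda$, up to sign and shift. There are
at most $\theta$ of each, their absolute values add up to $n$, and the
extreme ones are $\lambda_1-1$ and $-\lambda_1'$. Put
\[
\eta_\lambda=\frac1\theta\sum_{i=1}^n
\bigl(\delta_{u_i/\theta}-\delta_{-i/\theta}\bigr),\qquad
M_j(\lambda)=\int y^j\,d\eta_\lambda(y).
\]
Then $M_j$ is a symmetric polynomial of degree $j$ in the particles.

Angle brackets denote the average over $\phi\in[0,\pi]$. Let
$Y_0=2\cos\phi$ and $S_0(y)=\av{1_{Y_0>y}}$. Let $\eta$ be the signed
measure with density $S_0(y)-1_{y<0}$, and let $m_j$ be its moments.
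Finally, put
\[
h(x)=\arccosh(x/2),\qquad H(x)=x\arccosh(x/2)-\sqrt{x^2-4}
\qquad(x\ge2),
\]
and $h(x)=H(x)=0$ for $x\le2$. Thus $H$ is convex and $H'=h$.

\subsection{Previous Results}
The Deza--Vanstone bound~\cite{DV} and the sphere packing bound are
\[
DV(n,d)=\frac{n!}{(d-1)!},\qquad
SP(n,d)=\frac{n!}{V(n,\lfloor(d-1)/2\rfloor)}.
\]
They cross at $d\sim e\sqrt n$. Using constant-weight PAs, Yang, Dong
and Chen~\cite{YDC} obtained Johnson-type refinements of $SP$, called
$ME$ for even $d$ and $MO$ for odd $d$. Both are at least
$n!/V(n,\lceil d/2\rceil)$.

The bounds $DV$ and $SP$ are special cases of the code--anticode bound
$P(n,d)\le n!/Q(n,d)$ of Frankl and Deza~\cite{FD}. The best bound of
this kind is known, thanks to the complete intersection theorem of
Keller, Kupavskii, Lifshitz and Sheinfeld.

\begin{thm}[\cite{KKLS}]\label{thm:kkls}
For large $n$ and $1\le d\le n$, $Q(n,d)$ is attained, for some
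$0\le r\le(d-1)/2$, by the set of permutations that move at most $r$
points outside a fixed set of size $d-1-2r$.
\end{thm}

Tarnanen~\cite{Tar} applied Delsarte's linear programming
method~\cite{Del} to PAs. That method and its relatives have given
improvements for small lengths or small distances~\cite{DS,BD,AJMR}. We
know of no earlier bound that improves on $n!/Q(n,d)$ by more than a
polynomial factor when $d$ has order $\sqrt n$. In the other direction,
$P(n,d)\ge n!/p^{d-2}$ for $d\ge4$ and primes $p\ge n$~\cite{Jin,WZYG}.

We shall use two results from asymptotic representation theory.

\begin{prop}[\cite{KO}; see also \cite{IO}]\label{prop:ko}
On the partitions of $n$, a symmetric polynomial of degree at most
$D\le n$ in the particles is a linear combination of the functions
$\chi^\lambda(\sigma)/\dim\lambda$ with $\sigma$ of weight at most $D$.
\end{prop}

\begin{prop}\label{prop:pl}
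(I) Under $\Pl$, the diagram of $\lambda$ scaled by $1/\theta$
converges in probability to a limit shape, whose particle density is
$S_0$~\cite{LS,VK}.

(II) For every real $x$,
$\limsup\theta^{-1}\log\Pl(\lambda_1\ge x\theta)\le-2H(x)$
\cite{Sep,DZ}.
\end{prop}

Under $\Pl$, the row $\lambda_1$ has the law of the longest increasing
subsequence of a uniform permutation, and (II) is its upper tail
estimate.

\subsection{Organization and New Results}
For $\beta>0$ define
\begin{equation}\label{eq:Gamma}
\Gamma(\beta)=\sup_p\Bigl\{\beta\av{p}+2e^{-\av{p}}\av{p\cos\phi}
-2\av{\sinh p}\Bigr\},
\end{equation}
where $p$ ranges over the bounded measurable functions
$[0,\pi]\to[0,\infty)$. In Section II we prove that if
$d/\sqrt n\to\beta$, then
\[
P(n,d)\le n!\,n^{-d/2}\exp\bigl(-(\Gamma(\beta)-o(1))\sqrt n\bigr).
\]
In Section III we show that the best code--anticode bound has the same
form with $H(\beta)$ in place of $\Gamma(\beta)$. The value $H(\beta)$
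is what constant functions $p$ give in (\ref{eq:Gamma}), and
$\Gamma(\beta)>H(\beta)$ for every $\beta>0$.

The test polynomial in our proof is a divided difference at the
particles. It changes sign, and we control its negative part in two
ways. It is positive when the first row is long. For shorter first
rows, we show that every admissible measure obeys the tail bound of
Proposition~\ref{prop:pl}(II). The choice of zeros follows the
potential theory of weighted and discrete extremal
polynomials~\cite{ST,Rak}.

Our results concern only $d$ of order $\sqrt n$. They do not improve
the factor $n^{-d/2}$, so a large gap to the lower bound remains, and
we do not claim that $\Gamma$ is the exact exponent of the linear
program.

\section{The New Upper Bound}
In this section $\beta>0$ is fixed, and $n\to\infty$ along any sequence
with $d/\theta\to\beta$.

\subsection{Admissible Measures}
The first lemma is the linear programming constraint of~\cite{Del,Tar}
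in the form we need.

\begin{lem}\label{lem:lp}
(I) The measure $\Pl$ is $d$-admissible. For every nonempty $(n,d)$ PA
$C$ there is a $d$-admissible $\mu$ with $\mu((n))=|C|/n!$.

(II) If $\mu$ is $d$-admissible and $F$ is a symmetric polynomial of
degree less than $d$ in the particles, then $\mu(F)=\Pl(F)$.
\end{lem}
\begin{prf}
Put
\[
\mu(\lambda)=\frac{\dim\lambda}{|C|\,n!}\sum_{x,y\in C}
\chi^\lambda(xy^{-1}).
\]
This is nonnegative because characters are positive definite. By column
orthogonality, $\sum_\lambda\mu(\lambda)\chi^\lambda(\sigma)/\dim\lambda$
is the number of pairs with $xy^{-1}$ conjugate to $\sigma$, divided by
$|C|$ and by the size of the class of $\sigma$. Hence $\mu$ is a
$d$-admissible probability measure. It equals $\Pl$ when $|C|=1$. Part
(II) follows from Proposition~\ref{prop:ko}.
\end{prf}

Call a sequence of partitions \emph{regular} if
$\lambda_1,\lambda_1'=O(\theta)$ and $M_j(\lambda)\to m_j$ for every
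$j\ge1$. Along such a sequence the measures $\eta_\lambda$ have bounded
supports and bounded total variation, so they converge weakly to
$\eta$.

\begin{lem}\label{lem:reg}
Let $\mu=\mu_n$ be $d$-admissible and let $M>0$. There are sets
$\mathcal R_n$ of partitions such that every sequence chosen from them
is regular, and $\mu(\lambda\notin\mathcal R_n)\le e^{-M\theta}$ for
large $n$.
\end{lem}
\begin{prf}
Let $\rho=\max(\lambda_1,\lambda_1')/\theta$, so $\rho\ge1$. Counting
increasing subsequences gives $\Pl(\lambda_1\ge l)\le\binom nl/l!$, and
likewise for $\lambda_1'$. Therefore
\begin{equation}\label{eq:crude}
\Pl(\rho\ge x)\le2(e/x)^{2x\theta}\ \ (x\ge e),\qquad
\Pl(\rho^j)\le e^{O(\theta)}\ \ (j=O(\theta)).
\end{equation}
The Frobenius coordinates show that $|M_j|\le\rho^{j-1}$, and that
$M_j\ge\theta^{-1}(\rho-1)^j$ for odd $j$. Take the largest odd $j<d$.
Lemma~\ref{lem:lp} and Markov's inequality give
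$\mu(\rho>K)\le e^{O(\theta)}(K-1)^{-j}$, which is at most
$e^{-M\theta}/2$ for a large constant $K$.

Now fix $j\ge1$ and $\epsilon>0$. We claim that
\begin{equation}\label{eq:super}
\Pl(|M_j-m_j|>\epsilon)=e^{-\omega(\theta)}.
\end{equation}
By Greene's theorem~\cite{Gr}, $\lambda_1+\dots+\lambda_k$ is
distributed as the largest size of a union of $k$ increasing chains
among $n$ independent uniform points of a square. Moving one point
changes this by at most $1$. So it differs from its mean by $\gamma n$
or more with probability at most $2e^{-2\gamma^2n}$~\cite{McD}.
Proposition~\ref{prop:pl}(I) identifies the means, and finitely many of
these sums determine the scaled diagram to any fixed accuracy. Thus, for
each fixed $x$, the event $\{\rho\le x,\ |M_j-m_j|>\epsilon\}$ has
probability $e^{-\Omega(n)}$. Since $x$ can be arbitrarily large in
(\ref{eq:crude}), the claim follows.

Let $l=\lfloor(d-1)/2j\rfloor$, which has order $\theta$. For fixed
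$\epsilon'>0$, Lemma~\ref{lem:lp}, the Cauchy--Schwarz inequality,
(\ref{eq:crude}) and (\ref{eq:super}) give
\[
\mu(|M_j-m_j|>\epsilon)\le\epsilon^{-2l}\,\Pl\bigl((M_j-m_j)^{2l}\bigr)
\le(\epsilon'/\epsilon)^{2l}+e^{-\omega(\theta)}.
\]
As $\epsilon'$ is arbitrary, (\ref{eq:super}) also holds for $\mu$. Let
$j_n\to\infty$ slowly enough, and let $\mathcal R_n$ be the set where
$\rho\le K$ and $|M_j-m_j|\le1/j_n$ for all $j\le j_n$.
\end{prf}

\subsection{An Equilibrium Problem}
For real $m$ and $0<r\le1$, write
\[
Y=m+2r\cos\phi,\qquad a=m-2r,\qquad b=m+2r,\qquad s=-\log r.
\]
Call $(m,r)$ \emph{balanced} if $\av{h(Y)}=s>0$. In that case $r<1$,
$b>2$ and $a>-2$, and we put
\[
\kappa=\av{(Y-m)h(Y)}>0,\qquad B=m+\kappa,\qquad G=\av{H(Y)}+s\kappa.
\]

\begin{lem}\label{lem:bal}
(I) There is a balanced pair with $B=\beta$ and $G=\Gamma(\beta)$.

(II) $\Gamma(\beta)>H(\beta)$.

(III) Given a balanced pair, every $b'\in(2,b)$ is the right endpoint
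of a balanced pair with $B'<B$.
\end{lem}
\begin{prf}
Part (I). For $s>0$ let
\[
\Psi(m,s)=\av{H(m+2e^{-s}\cos\phi)}+(\beta-m)s.
\]
This is convex in $m$, with derivative $\av{h(Y)}-s$. It has a unique
minimizer $m(s)$, which is continuous in $s$, and $(m(s),e^{-s})$ is
balanced. Put $Z(s)=\Psi(m(s),s)$.

For real $y$ and $p\ge0$ we have $H(y)\ge yp-2\sinh p$, with equality
at $p=h(y)$. So among functions $p$ with $\av p=s$, the expression in
(\ref{eq:Gamma}) is at most $Z(s)$, with equality at $p=h(Y)$. Hence
$\Gamma(\beta)=\max(0,\sup Z)$.

Since $\Psi$ is continuously differentiable,
$Z'(s)=\partial_s\Psi(m(s),s)=\beta-B$. As $s\to0$, the balance
condition forces $b\to2$, so $m$, $B$ and $Z$ tend to $0$. Thus $Z>0$
for small $s$. Also $Z(s)\le\Psi(\beta+1,s)\le H(\beta+3)-s$. Therefore
$Z$ has a positive maximum at some $s>0$. There $B=\beta$ and $Z=G$.

Part (II). For $\beta\le2$ this says that $\Gamma(\beta)>0$, which was
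just proved. For $\beta>2$ take $s=h(\beta)$ and $m=m(s)$. As $H$ is
convex and is not affine on $[a,b]$,
\[
\Gamma(\beta)\ge Z(s)>H(m)+(\beta-m)h(\beta)\ge H(\beta).
\]

Part (III). Use $b$ and $r$ as coordinates, so that $a=b-4r$, and set
\[
J(b,r)=b-2r+2r\log r+\av{(Y-a)h(Y)}.
\]
This equals $B$ at a balanced pair, and it is strictly increasing in
$b$. The last term is $\pi^{-1}\int_a^b\sqrt{(y-a)/(b-y)}\,h(y)\,dy$,
and differentiation gives
\[
\partial_rJ=2\bigl(\log r+\av{h(Y)}\bigr).
\]
At $b'>2$ this derivative is negative for small $r$ and positive at
$r=1$. So $J(b',\cdot)$ attains its minimum at some $r'\in(0,1)$, which
gives a balanced pair. Then $B'=J(b',r')\le J(b',r)<J(b,r)=B$.
\end{prf}

For a balanced pair, let $S(y)=\av{1_{Y>y}}$ and
\[
\tau(x)=\frac{\sqrt{(x-a)(b-x)}}{\pi}\av{\frac{h(x)-h(Y)}{x-Y}}
\qquad(a<x<b),
\]
with $\tau=0$ elsewhere. Define
\[
\nu=S-S_0+\tau,\qquad U(z)=\int\log|z-y|\,\nu(y)\,dy.
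\]

\begin{lem}\label{lem:pot}
The density $\nu$ is bounded, nonnegative and supported on $[-2,b]$.
Its mass is $B$, and $\tau$ has mass $\kappa$. Moreover:

(I) $U(x)=2H(x)-G$ on $[a,b]$, and $U(x)\le2H(x)-G$ for $x>b$;

(II) $U(x)=2H(x)-G+o(x-b)$ as $x\downarrow b$;

(III) $U(z)\ge U(\mathrm{Re}\,z)$, and $U$ is nondecreasing on
$[a,\infty)$ and strictly increasing on $[b,\infty)$.
\end{lem}
\begin{prf}
Since $a>-2$ and $b>2$, we have $Y\ge Y_0$ for all $\phi$. So
$S-S_0\ge0$, with mass $m$. Also $\tau\ge0$, as $h$ is nondecreasing.

Define $\tau_q$ like $\tau$, with a function $q$ in place of $h$. If
$q(m+2r\cos\psi)=\cos k\psi$, then
$\tau_q(m+2r\cos\psi)=\pi^{-1}\sin k\psi$ for $0\le\psi\le\pi$. The
classical integrals of Chebyshev polynomials therefore give, for every
polynomial $q$ and $a\le x\le b$,
\[
\int\tau_q=\av{(Y-m)q(Y)},\qquad
\mathrm{p.v.}\!\int\frac{\tau_q(y)}{x-y}\,dy=q(x)-\av{q(Y)}.
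\]
The function $h$ is H\"older with exponent $1/2$. So on $[a,b]$ it is a
limit of polynomials $q$ in the H\"older norm of exponent $1/3$, and
then $|\tau_q-\tau|(x)\le o(1)\,((x-a)(b-x))^{1/3}$. Pass to the limit
in the first identity, in the second at $x=b$, and in the second after
integrating in $x$. We find that $\tau$ is bounded and has mass
$\kappa$, that $\int\tau(y)(b-y)^{-1}dy=h(b)-s$, and that
\begin{equation}\label{eq:tau}
\int\log|x-y|\,\tau(y)\,dy=H(x)-s(x-m)+c\qquad(a\le x\le b)
\end{equation}
for some constant $c$.

The arcsine law satisfies $\av{\log|x-Y_0|}=h(x)$ for $x\ge-2$. Hence
$\av{\log|x-Y|}=-s+h((x-m)/r)$ for $x\ge a$. Averaging (\ref{eq:tau})
over $x=Y$ gives $-s\kappa=\av{H(Y)}+c$, so $c=-G$.

Let $\Lambda(t)=t\log|t|-t$, an odd primitive of $\log|t|$. For
$x\ge a$,
\begin{eqnarray*}
\int\log|x-y|\,(S-S_0)(y)\,dy&=&\av{\Lambda(x-Y_0)-\Lambda(x-Y)}\\
&=&H(x)+s(x-m)-rH((x-m)/r).
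\end{eqnarray*}
The last term vanishes on $[a,b]$, so adding (\ref{eq:tau}) gives
$U=2H-G$ there. For $x>b$,
\[
(U-2H)'(x)=s-h(x)-h((x-m)/r)+\int\frac{\tau(y)}{x-y}\,dy.
\]
This is decreasing and tends to $0$ as $x\downarrow b$, which proves
(I) and (II). Part (III) follows from (I) and from $\nu\ge0$.
\end{prf}

\subsection{The Test Polynomial}
For a polynomial $f$ and distinct nodes, the divided difference is
\[
f[u_1,\ldots,u_k]=\sum_{i=1}^k\frac{f(u_i)}{\prod_{j\ne i}(u_i-u_j)}.
\]
It is the coefficient of $z^{-1}$ in the expansion of
$f(z)/\prod_i(z-u_i)$ at infinity.

\begin{lem}\label{lem:dd}
Suppose that $f(w+y)=\sum_jc_jy^j$ with all $c_j\ge0$. Let $t>0$ and
$u_1>\dots>u_k\ge w-t$.

(I) If $u_1\le w+t$, then $|f[u_1,\ldots,u_k]|\le t^{1-k}f(w+2t)$.

(II) If $0<\gamma<1$ and $2t\le T\le(1-\gamma)(u_1-w)-\gamma t$, then
\[
f[u_1,\ldots,u_k]\ge(\gamma/T)^{k-1}f(w+T)-2t^{1-k}f(w+2t).
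\]
\end{lem}
\begin{prf}
By the Hermite--Genocchi formula, the divided difference is the mean of
$g(\sum_i\xi_iu_i-w)$, where $\xi$ is uniform on the simplex and
\[
g(y)=\sum_jc_j\binom j{k-1}y^{j-k+1}.
\]
For $|y|\le t$ we have $|g(y)|\le t^{1-k}f(w+2t)$, which proves (I).
On $[0,\infty)$ the function $g$ is nonnegative and nondecreasing.
Separating the terms with $j<k-1$ gives
\[
g(T)\ge T^{1-k}f(w+T)-(2t)^{1-k}f(w+2t).
\]
The event $\xi_1\ge1-\gamma$ has probability $\gamma^{k-1}$, and on it
the argument of $g$ is at least $T$. This proves (II).
\end{prf}

Fix a balanced pair and integers $D=D(n)$ with $D/\theta\to B$. Put
$A=\lfloor a\theta\rfloor$ and $N=D-A-2$, so that $N/\theta\to B-a>0$.
The density $S+\tau$ has mass $B-a$ on $[a,b]$. Let
$y_1,\ldots,y_N\in[a,b]$ be its $l/N$-quantiles, $1\le l\le N$. Define
\begin{equation}\label{eq:F}
\Phi(z)=\prod_{j=-n}^{A}(z-j)\prod_{l=1}^N(z-\theta y_l),\qquad
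F(\lambda)=\Phi[u_1,\ldots,u_n].
\end{equation}
Since $\Phi$ has degree $n+D-1$, the function $F$ is a symmetric
polynomial of degree $D$ in the particles. We estimate it first for all
partitions, and then more precisely for regular ones.

\begin{lem}\label{lem:all}
There is a constant $L$ such that, for large $n$ and uniformly in
$\lambda$:

(I) $|F(\lambda)|\le e^{O(\theta)}\max(\lambda_1,\theta)^D$;

(II) $F(\lambda)>0$ if $\lambda_1\ge L\theta$;

(III) $F((n))\ge n^De^{-O(1)}$.
\end{lem}
\begin{prf}
Let $k$ be the number of particles greater than $A$. Since $a>-2$ and
$\lambda_i\le n/i$, we have $k\le3\theta+1$. The other particles are
zeros of $\Phi$. If $k=0$, then $F(\lambda)=0$. Otherwise
$F(\lambda)=f[u_1,\ldots,u_k]$, where
\[
f(z)=\Phi(z)\Big/\prod_{i>k}(z-u_i).
\]
This polynomial is monic of degree $D+k-1=O(\theta)$. Its zeros are the
$\theta y_l$ and the holes that are at most $A$. All of them are at most
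$w=b\theta$, so $f$ has nonnegative Taylor coefficients at $w$. The
nodes are at least $w-4\theta$.

Let $t\ge4\theta$. A zero $\zeta\ge-2\theta$ contributes a factor
$O(t)$ to $f(w+2t)$, and a hole $\zeta<-2\theta$ contributes at most
$O(t)e^{|\zeta|/\theta}$. The absolute values of the negative holes add
up to at most $n$. Hence
\[
t^{1-k}f(w+2t)\le t^De^{O(\theta)}.
\]
Lemma~\ref{lem:dd}(I) with $t=4\max(\lambda_1,\theta)$ gives (I).

For (II), use Lemma~\ref{lem:dd}(II) with $t=4\theta$, $\gamma=1/2$ and
$T=L\theta/4$, where $L$ is large. As $f(w+T)\ge T^{D+k-1}$,
\[
F(\lambda)\ge2^{1-k}(L\theta/4)^D-\theta^De^{O(\theta)}.
\]
The implied constant does not depend on $L$, so this is positive for
large $L$.

For $\lambda=(n)$ we have $u_1=n-1$, while the other nodes and all zeros
of $f$ are $O(\theta)$. The first term of $f[u_1,\ldots,u_k]$ is a
quotient of $D+k-1$ factors by $k-1$ factors, each of the form
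$n(1+O(1/\theta))$. So it equals $n^De^{O(1)}$. For $i\ge2$, the
denominator of the $i$th term has absolute value at least
$(i-1)!\,(k-i)!\ge\theta^{k-1}e^{-2\theta}$. These terms therefore
total at most $\theta^De^{O(\theta)}$, which is negligible.
\end{prf}

\begin{lem}\label{lem:fine}
Along a regular sequence with $\lambda_1/\theta\to x$:

(I) $|F(\lambda)|\le\theta^D\exp\bigl(\theta(2H(x)-G+o(1))\bigr)$;

(II) if $x>b$, then
$F(\lambda)\ge\theta^D\exp\bigl(\theta(U(x)-o(1))\bigr)$.
\end{lem}
\begin{prf}
If $x<a$, then $F(\lambda)=0$ for large $n$, so assume $x\ge a$. Fix
$c\in(b,\infty]$, and let $k$ be the number of particles greater than
$c\theta$. Since $\eta$ vanishes on $(2,\infty)$, we have
$k=o(\theta)$. Put
\[
R(z)=\Phi(z)\Big/\prod_{i>k}(z-u_i).
\]
After cancelling the particles that are at most $A$, we are left with
$O(\theta)$ zeros and poles, all of size $O(\theta)$. The poles are
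distinct integers greater than $a\theta$. Scale these points by
$1/\theta$, and give mass $1/\theta$ to each zero and $-1/\theta$ to
each pole. The resulting measures converge weakly to
$(S+\tau)-S_0=\nu$.

We first bound the residue at a pole $u_i$ with $u_i/\theta\to y$. It
equals $\theta^{D+k}$ times a quotient of products of scaled distances.
Replace each scaled distance by its maximum with a fixed $\delta>0$.
This can only increase the numerator. As the poles are distinct
integers, it increases the logarithm of the denominator by at most
\[
2\sum_{1\le j\le\delta\theta}\log(\delta\theta/j)\le2\delta\theta.
\]
Weak convergence, followed by $\delta\to0$, bounds the residue by
$\theta^{D+k}e^{\theta(U(y)+o(1))}$. By compactness and
Lemma~\ref{lem:pot}(III),
\begin{equation}\label{eq:res}
\sum|\mathrm{Res}\,R|\le\theta^{D+k}
\exp\bigl(\theta(U(\min(x,c))+o(1))\bigr).
\end{equation}
For $c=\infty$ we have $k=0$, and $F(\lambda)$ is the sum of the
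residues. So (I) follows from Lemma~\ref{lem:pot}(I).

For (II), fix $0<\epsilon<(x-b)/6$. Take $c=b+\epsilon$,
$w=(b+2\epsilon)\theta$ and $t=\epsilon\theta$. Then $k\ge1$ for large
$n$. Let $f$ be the polynomial part of $R$. Since $R-f=O(1/z)$ at
infinity, comparing coefficients of $z^{-1}$ gives
$F(\lambda)=f[u_1,\ldots,u_k]$.

Uniformly for $\mathrm{Re}\,z\ge b+2\epsilon$,
\begin{equation}\label{eq:R}
|R(\theta z)|=\theta^{D+k-1}
\exp\bigl(\theta(U(z)+o(1)\log(2+|z|))\bigr).
\end{equation}
Indeed, the functions $y\mapsto\log|z-y|/\log(2+|z|)$ are uniformly
bounded and equicontinuous on any compact interval with right endpoint
$c$. In this half-plane $U(z)\ge U(b+2\epsilon)>U(c)$, and
$U(z)\sim B\log|z|$ at infinity. Also
$|R-f|(\theta z)\le t^{-1}\sum|\mathrm{Res}\,R|$. Thus (\ref{eq:res})
and (\ref{eq:R}) show that $f=(1+o(1))R$ uniformly on
$\mathrm{Re}\,z\ge w$.

It follows that all zeros of the real monic polynomial $f$ have real
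part less than $w$. Factoring $f$ into real linear and quadratic factors
shows that its Taylor coefficients at $w$ are nonnegative. Apply
Lemma~\ref{lem:dd}(II) with $T=(x-b-3\epsilon)\theta$ and a small fixed
$\gamma$. Since $k=o(\theta)$, (\ref{eq:R}) gives
\[
F(\lambda)\ge\theta^D\Bigl(e^{\theta(U(x-\epsilon)-o(1))}
-e^{\theta(U(b+4\epsilon)+o(1))}\Bigr).
\]
The first term dominates because $x-\epsilon>b+4\epsilon$. Letting
$\epsilon\to0$ proves (II).
\end{prf}

\subsection{The Bound}
\begin{thm}\label{thm:main}
Let $\beta>0$ be fixed, $n\to\infty$ and $d/\sqrt n\to\beta$. Every
sequence of $d$-admissible measures $\mu$ satisfies
\[
\mu((n))\le n^{-d/2}\exp\bigl(-(\Gamma(\beta)-o(1))\sqrt n\bigr).
\]
In particular,
\[
P(n,d)\le n!\,n^{-d/2}\exp\bigl(-(\Gamma(\beta)-o(1))\sqrt n\bigr).
\]
\end{thm}
\begin{prf}
Define
\[
\ell(x)=\limsup\theta^{-1}\log\mu(\lambda_1\ge x\theta),\qquad
\Delta(x)=\sup_{y\le x}\bigl(\ell(y)+2H(y)\bigr).
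\]
Thus $\Delta$ measures how far the tail of $\lambda_1$ under $\mu$
exceeds the Plancherel estimate. We have $\Delta(2)=0$. Since $\ell$ is
nonincreasing,
\[
0\le\Delta(x')-\Delta(x)\le2H(x')-2H(x)\qquad(x\le x'),
\]
so $\Delta$ is locally Lipschitz.

\emph{Step 1.} Take any balanced pair and integers $D<d$ with
$D/\theta\to B$. Write the polynomial (\ref{eq:F}) as $F=F^+-F^-$, its
positive and negative parts. We show that
\begin{equation}\label{eq:key}
\mu(F^+)\le\theta^D\exp\bigl(\theta(\Delta(b)-G+o(1))\bigr).
\end{equation}
By Lemma~\ref{lem:lp}, $\mu(F^+)=\mu(F^-)+\Pl(F)$.

Parts (I) and (II) of Lemma~\ref{lem:all} give
$F^-\le\theta^De^{O(\theta)}$ on all partitions. Take the sets
$\mathcal R_n$ of Lemma~\ref{lem:reg} with $M$ large. The partitions
outside $\mathcal R_n$ then contribute at most $\theta^De^{-G\theta}$
to $\mu(F^-)$. Group the others by the length of the first row. Their
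contribution is at most
\[
n\max_{\lambda\in\mathcal R_n}F^-(\lambda)\,
\mu(\{\pi:\pi_1\ge\lambda_1\}).
\]
Consider a subsequence along which this maximum is positive and a
maximizer satisfies $\lambda_1/\theta\to x$. Lemma~\ref{lem:fine}(II)
forces $x\le b$. By the definition of $\Delta$ and the continuity of
$H$, the last factor is at most
$\exp(\theta(\Delta(b)-2H(x)+o(1)))$. Multiplying by the estimate of
Lemma~\ref{lem:fine}(I) bounds $\mu(F^-)$ by the right side of
(\ref{eq:key}).

For $\Pl(F)$, apply Lemma~\ref{lem:reg} to $\Pl$.
Lemma~\ref{lem:all}(I) and (\ref{eq:crude}) give
$\Pl(F^2)\le\theta^{2D}e^{O(\theta)}$. By Cauchy--Schwarz, the
partitions outside $\mathcal R_n$ contribute at most
$\theta^De^{-G\theta}$ if $M$ is large. Inside $\mathcal R_n$ the same
grouping applies. Lemma~\ref{lem:fine}(I) and
Proposition~\ref{prop:pl}(II), which hold for every $x$, bound the
contribution by $\theta^De^{-\theta(G-o(1))}$. As $\Delta(b)\ge0$, this
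proves (\ref{eq:key}).

\emph{Step 2.} Let $b_*$ be the right endpoint of the pair in
Lemma~\ref{lem:bal}(I). We show that $\Delta(b_*)=0$.

Let $2<b<b_*$. By Lemma~\ref{lem:bal}(III), some balanced pair has
right endpoint $b$ and $B<\beta$. Take $D=\lfloor B\theta\rfloor$,
which is less than $d$ for large $n$. Fix $x>b$ and $M>0$.
Lemma~\ref{lem:fine}(II), compactness and the monotonicity of $U$ give
\[
F(\lambda)\ge\theta^De^{\theta(U(x)-o(1))}
\]
uniformly over $\lambda\in\mathcal R_n$ with $\lambda_1\ge x\theta$. So
(\ref{eq:key}) yields
\[
\mu(\lambda_1\ge x\theta)\le e^{-M\theta}
+\exp\bigl(\theta(\Delta(b)-G-U(x)+o(1))\bigr).
\]
Since $M$ is arbitrary,
\[
\ell(x)+2H(x)\le\Delta(b)+\bigl(2H(x)-G-U(x)\bigr).
\]
By Lemma~\ref{lem:pot}(II), the right side is $\Delta(b)+o(x-b)$ as
$x\downarrow b$. Hence $\Delta$ has right derivative $0$ at every point
of $(2,b_*)$. Being Lipschitz, it is constant on $[2,b_*]$.

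\emph{Step 3.} Apply (\ref{eq:key}) to the pair of
Lemma~\ref{lem:bal}(I), with $D=d-1$. Keep only the term $\lambda=(n)$
and use Lemma~\ref{lem:all}(III). This gives
\[
\mu((n))\,n^{d-1}e^{-O(1)}\le
\theta^{d-1}e^{-\theta(\Gamma(\beta)-o(1))},
\]
which is the first assertion. The second follows from
Lemma~\ref{lem:lp}(I).
\end{prf}

\section{Comparison of Upper Bounds}
We now put the earlier bounds on the scale of Theorem~\ref{thm:main}.

\begin{lem}\label{lem:old}
If $d/\theta\to\beta>0$, then
\begin{eqnarray*}
V(n,\lfloor d/2\rfloor+O(1))&=&n^{d/2}e^{o(\theta)},\\
(d-1)!&=&n^{d/2}e^{\theta(\beta\log\beta-\beta+o(1))},\\
Q(n,d)&=&n^{d/2}e^{\theta(H(\beta)+o(1))}.
\end{eqnarray*}
\end{lem}
\begin{prf}
For $k=O(\theta)$ we have $n(n-1)\cdots(n-k+1)=n^ke^{O(1)}$, and at
least a third of the permutations of $k\ge2$ points are derangements.
This gives the first line. The second is Stirling's formula.

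Count the family in Theorem~\ref{thm:kkls} by the number of points
moved outside the fixed set. Its size is $\binom nr(d-1-r)!$, up to a
polynomial factor. For $r=v\theta$, this equals
$n^{d/2}e^{\theta(E(v)+o(1))}$, where
\[
E(v)=v-v\log v+(\beta-v)\log(\beta-v)-(\beta-v),\qquad0\le v\le\beta/2.
\]
Here $E'(v)=-\log(v(\beta-v))$ is decreasing. If $\beta\le2$, the
maximum is $E(\beta/2)=0$. Otherwise it occurs at $v=e^{-h(\beta)}$,
and equals $\beta h(\beta)-2\sinh h(\beta)=H(\beta)$.
\end{prf}

\begin{thm}\label{thm:compare}
For constants $0<c_1<c_2$ there is $\gamma>0$ such that, for all large
$n$ and all $c_1\sqrt n\le d\le c_2\sqrt n$,
\[
P(n,d)\le e^{-\gamma d}\min\left\{\frac{n!}{Q(n,d)},\
\frac{n!}{V(n,\lceil d/2\rceil)}\right\}.
\]
In particular, in this range every PA falls short of $DV$, $SP$, $ME$
or $MO$, and every code--anticode bound, by a factor exponential in
$d$.
\end{thm}
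\begin{prf}
Along a sequence with $d/\theta\to\beta$, Theorem~\ref{thm:main} and
Lemma~\ref{lem:old} show that the ratio of $P(n,d)$ to the minimum is
at most $\exp(-(\Gamma(\beta)-H(\beta)-o(1))\theta)$. As a supremum of
affine functions, $\Gamma$ is lower semicontinuous. So by
Lemma~\ref{lem:bal}(II), $(\Gamma(\beta)-H(\beta))/\beta$ has a
positive minimum on $[c_1,c_2]$. Let $\gamma$ be half of it. An
infinite sequence of exceptions would have a subsequence along which
$d/\theta$ converges, a contradiction.
\end{prf}

Because Theorem~\ref{thm:main} holds for all admissible measures, it
also limits the eigenvalue method for intersecting families. Let
$\mathcal G$ be the graph on $S_n$ joining distinct permutations at
distance less than $d$. The anticodes are the independent sets of its
complement $\overline{\mathcal G}$.

\begin{cor}
If $d/\sqrt n\to\beta>0$, then the Lov\'asz number satisfies
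\[
\vartheta(\overline{\mathcal G})\ge Q(n,d)
\exp\bigl((\Gamma(\beta)-H(\beta)-o(1))\sqrt n\bigr).
\]
Hence no weighted ratio bound proves Theorem~\ref{thm:kkls} in this
range.
\end{cor}
\begin{prf}
By symmetry, $\vartheta(\mathcal G)$ is the maximum of
$\sum_\sigma\varphi(\sigma)$ over positive definite class functions
with $\varphi(\mathbf 1)=1$ that vanish on the neighbors of
$\mathbf 1$. These are the functions
$\sum_\lambda\mu(\lambda)\chi^\lambda/\dim\lambda$ with $\mu$
$d$-admissible, and their sum is $n!\,\mu((n))$. Since $\mathcal G$ is
vertex-transitive,
$\vartheta(\mathcal G)\vartheta(\overline{\mathcal G})=n!$~\cite{Lov}.
Now apply Theorem~\ref{thm:main} and Lemma~\ref{lem:old}. Every
weighted ratio bound is at least the Lov\'asz number.
\end{prf}

Any choice of $p$ in (\ref{eq:Gamma}) gives an explicit upper bound on
$P(n,d)$.

\begin{exam}
Take $p=s+c\cos\phi$ with $0\le c\le s$. Then
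\[
\Gamma(\beta)\ge\beta s+ce^{-s}-2I_0(c)\sinh s,
\]
where $I_0(c)=\sum_{j\ge0}(c/2)^{2j}/j!^2$. For a bound of the form
$n!\,n^{-d/2}e^{-(X+o(1))\sqrt n}$, the table lists $X$, so larger
entries are better.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$\beta$&$SP$&$DV$&best anticode&Theorem~\ref{thm:main}&$(s,c)$\\
\hline
$2$&$0$&$-0.614$&$0$&$>0.213$&$(0.4,\,0.4)$\\
$e$&$0$&$0$&$0.399$&$>0.569$&$(0.6,\,0.6)$\\
$4$&$0$&$1.545$&$1.804$&$>1.825$&$(1.3,\,0.16)$
\end{tabular}
\end{center}
For $d\sim2\sqrt n$ and large $n$, the gain over all the bounds in
Theorem~\ref{thm:compare} exceeds $1.11^d$.
\end{exam}

\begin{exam}
For small $\beta$, take $p=\sqrt{\max(\beta/2-\phi^2,0)}$. Then
$\av p=\beta/8$, $\av{p\phi^2}=\beta^2/64$ and
$\av{p^3}=3\beta^2/64$. Expanding (\ref{eq:Gamma}) gives
\[
\Gamma(\beta)\ge\beta^2/16-O(\beta^3)\qquad(\beta\to0).
\]
For large $\beta$, take $s=h(\beta)$ and $c=e^{-s}/\sinh s$ in the
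previous example. This gives
\[
\Gamma(\beta)-H(\beta)\ge(1-o(1))\beta^{-3}\qquad(\beta\to\infty).
\]
\end{exam}

\end{document}
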